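\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\dimh}{\dim_{\mathrm H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Collision of multiple eigenvalues of matrix-valued Gaussian processes:
a short proof in the non-critical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
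Consider a real symmetric or complex Hermitian matrix process built from
independent copies of a non-degenerate Gaussian field with power-law bounds on
its increments and conditional variances. Song, Xiao and Yuan determined,
outside a critical case, when $k$ eigenvalues can collide, and found the
Hausdorff dimension that the set of collision times then has with positive
probability. We give a short proof of their theorem for both symmetry classes at
once. It rests on one linear change of variables in the eigenvalue gaps. It uses
neither the manifold structure of the matrices with a multiple eigenvalue nor any
theorem on hitting probabilities.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and the main result}

This paper takes up the work of Song, Xiao and Yuan \cite{SXY} on collisions of
$k$ eigenvalues of Gaussian orthogonal and unitary ensemble processes. Its
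purpose is to give a simpler proof of their main theorem.

Fix $N\ge1$, exponents $0<H_1\le\dots\le H_N<1$, and an interval
$I=\prod_{j=1}^N[a_j,b_j]\subset\bR_+^N$ with $a_j<b_j$. Let $\xi$ be a centered
real Gaussian field. The hypotheses of \cite{SXY} are that, for some positive
constants $c_1,\dots,c_4$ and all $s,t\in I$,
\begin{enumerate}
\item[(A1)] $\bE[\xi(t)^2]\ge c_1$ and
$\displaystyle c_2\sum_{j=1}^N|t_j-s_j|^{2H_j}\le\bE\big[(\xi(t)-\xi(s))^2\big]
\le c_3\sum_{j=1}^N|t_j-s_j|^{2H_j}$;
\item[(A2)] $\displaystyle\Var[\xi(t)\mid\xi(s)]\ge c_4\sum_{j=1}^N|t_j-s_j|^{2H_j}$.
\end{enumerate}
By (A1) and Kolmogorov's criterion, $\xi$ has a continuous version on $I$, and we
always use it.

Take $\beta\in\{1,2\}$, integers $2\le k\le d$, and independent copies
$\xi_{i,j},\eta_{i,j}$ of $\xi$. Let $X(t)$ be the self-adjoint $d\times d$
matrix with
\begin{equation}\label{eq:X}
X_{i,i}(t)=\sqrt2\,\xi_{i,i}(t),\qquad
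X_{i,j}(t)=\xi_{i,j}(t)+\sqrt{-1}\,(\beta-1)\,\eta_{i,j}(t)\quad(i<j).
\end{equation}
Put $Y(t)=A+X(t)$, where $A$ is any fixed matrix that is real symmetric if
$\beta=1$ and Hermitian if $\beta=2$. The set of collision times is
\[
\cC=\{t\in I:\ Y(t)\text{ has an eigenvalue of multiplicity at least }k\}.
\]
One asks whether $\cC$ can be non-empty and, if so, how large it is.

For Brownian entries the eigenvalues follow the dynamics found by Dyson
\cite{Dyson} and do not collide; see \cite{AGZ}. Nualart and P\'erez-Abreu
\cite{NP} proved non-collision for real symmetric matrices with one-parameter
Gaussian entries of H\"older order above $1/2$. Jaramillo and Nualart \cite{JN}
treated $k=2$ under (A1) and (A2). Song, Xiao and Yuan \cite{SXY} treated every
$k$ and computed the dimension of $\cC$. Yuan \cite{Yuan} later considered
several simultaneous collisions, as well as singular values.

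To state the result, set
\[
m=(k-1)+\beta\,\frac{k(k-1)}2=
\begin{cases}(k+2)(k-1)/2,&\beta=1,\\ k^2-1,&\beta=2,\end{cases}
\]
and
\[
Q=\sum_{j=1}^N\frac1{H_j},\qquad
D_\ell=\sum_{j=1}^{\ell}\frac{H_\ell}{H_j}+N-\ell-mH_\ell\quad(1\le\ell\le N).
\]
The following is Theorem 1.1 of \cite{SXY} when $\beta=1$, and Theorem 1.2 of
\cite{SXY} when $\beta=2$.

\begin{theorem}[Song, Xiao and Yuan]\label{thm:main}
In the setting above, assume (A1) and (A2).
\begin{enumerate}
\item[(i)] If $Q<m$, then $\bP(\cC\ne\emptyset)=0$.
\item[(ii)] If $Q>m$, then $\bP(\cC\ne\emptyset)>0$.
\item[(iii)] If $Q>m$ and $\ell_0$ is the least $\ell$ with
$\sum_{j\le\ell}1/H_j>m$, then with positive probability
\[
\dimh\cC=\min_{1\le\ell\le N}D_\ell=D_{\ell_0}.
\]
\end{enumerate}
\end{theorem}

When the exponents are equal, as they are for fractional Brownian motion on an
interval not containing the origin, the theorem reads as follows.

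\begin{corollary}
Assume (A1) and (A2) with $H_1=\dots=H_N=H$. If $N<mH$, then $\cC$ is almost
surely empty. If $N>mH$, then $\dimh\cC=N-mH$ with positive probability.
\end{corollary}

The proofs in \cite{JN,SXY,Yuan} have two stages. The first describes the set of
matrices with a multiple eigenvalue, whose codimension $m$ goes back to von
Neumann and Wigner \cite{vNW}. In \cite{SXY} this takes charts on Stiefel
manifolds, smooth completion of frames, contour integrals for eigenprojections,
and a separate treatment of phases when $\beta=2$. In \cite{Yuan} it takes
quotients of Lie groups. The second stage applies theorems of Bierm\'e, Lacaux
and Xiao \cite{BLX} on hitting probabilities and, for (iii), on inverse images
of Borel sets.

We use neither stage. We follow a single Lipschitz function of the matrix, the
length of the shortest interval that holds $k$ eigenvalues. Lemma~\ref{lem:gap}
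shows that for a standard Gaussian matrix with \emph{arbitrary} mean this length
is at most $\varepsilon$ with probability at most $C\varepsilon^m$. The proof
stretches $k-1$ consecutive gaps by the factor $1/\varepsilon$. Since $C$ does
not depend on the mean, the bound survives conditioning, and the theorem follows
from a first and a second moment computation, both given in full. Apart from
Kolmogorov's criterion, we quote three textbook facts: the Lipschitz continuity
of eigenvalues, Weyl's integration formula, and Frostman's energy criterion.

Several of the ideas are borrowed. The covering and second moment methods of
Section~\ref{sec:proof} are classical \cite{Kahane} and also underlie \cite{BLX}.
Reading repulsion exponents off the Vandermonde determinant is standard, and the
eigenvalue density was applied to non-collision in \cite{NP}. Dilating or
spreading out particles is a known way to prove repulsion in log-gases and
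Coulomb gases; see \cite[Section 5]{Erdos} and \cite{Thoma}. Overcrowding bounds
that are uniform in the mean appear in \cite[Theorem 2]{APSSS} and
\cite[Theorem 1.16]{Nguyen}. Those two theorems are designed for large $d$ and do
not give the sharp power of $\varepsilon$, which is what matters here.

\begin{remark}
The conventions $H_1\le\dots\le H_N$ and $a_j<b_j$ are left implicit in
\cite{SXY}. The first is a relabelling of the coordinates, which the formula in
(iii) presupposes. The second excludes cases such as a one-point interval, where
(ii) fails. Our proof of (i) does not use it.
\end{remark}

\begin{remark}
The critical case $Q=m$ is not part of Theorem~\ref{thm:main} and is not treated
here. Lee, Song, Xiao and Yuan \cite{LSXY} proved that there are no collisions in
that case, under further structural assumptions on $\xi$.
\end{remark}

\subsection{Notations and preliminaries}

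The letters $c,C$ stand for positive finite constants that may change from line
to line and never depend on $s,t,\varepsilon$ or $n$. We write $\|\cdot\|$ for
the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|F|$ for
the Lebesgue measure of $F\subset\bR^N$. Put
\[
\rho(u)=\max_{1\le j\le N}|u_j|^{H_j},\qquad u\in\bR^N.
\]
Then $\rho(t-s)$ is a metric, and the sums in (A1) and (A2) lie between
$\rho(t-s)^2$ and $N\rho(t-s)^2$.

Let $\bV$ be the real vector space of $d\times d$ real symmetric ($\beta=1$) or
Hermitian ($\beta=2$) matrices. Let $G$ be a matrix formed as in \eqref{eq:X}
from independent standard normal variables. The sum of the squares of these
variables is $\|G\|^2/2$. So for both values of $\beta$, the density of $G$ on
$\bV$ is $Z^{-1}e^{-\|M\|^2/4}$, with $Z$ a normalizing constant.

For $M\in\bV$ with eigenvalues $\lambda_1(M)\le\dots\le\lambda_d(M)$, define
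\[
g(M)=\min_{1\le i\le d-k+1}\big(\lambda_{i+k-1}(M)-\lambda_i(M)\big).
\]
The min--max principle gives $|\lambda_i(M)-\lambda_i(M')|\le\|M-M'\|$, so $g$ is
$2$-Lipschitz. The sets
\[
F_\varepsilon=\{t\in I:\ g(Y(t))\le\varepsilon\}
\]
are therefore compact, and they decrease to $\cC$ as $\varepsilon\downarrow0$.

We describe a simple spectrum by its lowest point $x_0$ and its consecutive gaps
$x_1,\dots,x_{d-1}$. For $x=(x_0,\dots,x_{d-1})\in W=\bR\times(0,\infty)^{d-1}$,
put
\[
\Lambda(x)=\diag(x_0,\ x_0+x_1,\ \dots,\ x_0+\dots+x_{d-1}),\qquad
\Delta(x)=\prod_{1\le p<q\le d}(x_p+\dots+x_{q-1}).
\]
Thus $\Delta(x)$ is the Vandermonde determinant of the eigenvalues of
$\Lambda(x)$. Let $dU$ be the Haar probability measure on the group $\bU$ of
orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices. With Lebesgue measure
$dM$ on $\bV$ suitably normalized, Weyl's integration formula states that for
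every Borel function $f\ge0$,
\begin{equation}\label{eq:weyl}
\int_{\bV}f(M)\,dM=\int_W\int_{\bU}f\big(U\Lambda(x)U^*\big)\,\Delta(x)^\beta\,dU\,dx.
\end{equation}
For $f$ depending only on the eigenvalues this is \cite[Proposition 4.1.1]{AGZ},
the identity behind the usual GOE and GUE eigenvalue densities; passing from
eigenvalues to gaps has Jacobian $1$. The general case follows by averaging $f$
over conjugations, which preserve $dM$.

\section{Small gaps: one-point and two-point estimates}

The first lemma is the heart of the proof. Its point is that the constant does
not depend on $B$ or $\sigma$.

\begin{lemma}\label{lem:gap}
There is a constant $C$, depending only on $d$, such that for all $B\in\bV$ and
$\sigma,\varepsilon>0$,
\[
\bP\big(g(B+\sigma G)\le\varepsilon\big)\le C(\varepsilon/\sigma)^m.
\]
\end{lemma}

\begin{proof}
Since $g(B+\sigma G)=\sigma g(B/\sigma+G)$, we may take $\sigma=1$, and then
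$\varepsilon\le1$. Fix $1\le i\le d-k+1$. By \eqref{eq:weyl}, the probability
that $\lambda_{i+k-1}(B+G)-\lambda_i(B+G)\le\varepsilon$ equals
\[
P_i=\frac1Z\int_{W_i}\int_{\bU}e^{-\|U\Lambda(x)U^*-B\|^2/4}\,\Delta(x)^\beta\,dU\,dx,
\qquad W_i=\{x\in W:\ x_i+\dots+x_{i+k-2}\le\varepsilon\}.
\]
Let $T:W\to W$ multiply the $k-1$ gaps $x_i,\dots,x_{i+k-2}$ by $1/\varepsilon$
and leave the other coordinates unchanged, so that
$\det T=\varepsilon^{-(k-1)}$. This map decreases no factor of $\Delta$, and it
multiplies the $k(k-1)/2$ factors with $i\le p<q\le i+k-1$ by $1/\varepsilon$.
Hence
\begin{equation}\label{eq:jac}
\Delta(x)^\beta\le\varepsilon^m\,\Delta(Tx)^\beta\det T.
\end{equation}
For $x\in W_i$, every diagonal entry of $\Lambda(Tx)-\Lambda(x)$ lies in $[0,1]$,
and so
\begin{equation}\label{eq:move}
\|U\Lambda(Tx)U^*-B\|^2\le2\|U\Lambda(x)U^*-B\|^2+2d.
\end{equation}
Insert \eqref{eq:jac} and \eqref{eq:move}, substitute $y=Tx$, and use
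\eqref{eq:weyl} again:
\[
P_i\le\frac{e^{d/4}\varepsilon^m}Z\int_W\int_{\bU}
e^{-\|U\Lambda(y)U^*-B\|^2/8}\,\Delta(y)^\beta\,dU\,dy
=\frac{e^{d/4}\varepsilon^m}Z\int_{\bV}e^{-\|M-B\|^2/8}\,dM.
\]
The last integral is finite and does not depend on $B$. Summing over $i$ proves
the lemma.
\end{proof}

We next apply this to the process. Afterwards nothing more about matrices is
needed, except that $g$ is Lipschitz.

\begin{lemma}\label{lem:points}
For $0<\varepsilon\le1$ and $s,t\in I$,
\begin{gather}
c\,\varepsilon^m\le\bP(t\in F_\varepsilon)\le C\varepsilon^m,\label{eq:one}\\
\bP(s\in F_\varepsilon,\ t\in F_\varepsilon)\le C\varepsilon^{2m}\rho(t-s)^{-m}
\qquad(s\ne t).\label{eq:two}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $Y(t)$ has the law of $A+\sigma_tG$, where
$c_1\le\sigma_t^2=\bE[\xi(t)^2]\le C$ by (A1). So Lemma~\ref{lem:gap} gives the
upper bound in \eqref{eq:one}.

For the lower bound, put $h=\varepsilon/(2k)$ and consider the box of those
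$x\in W$ with $x_1,\dots,x_{k-1}\in[h,2h]$ and all other coordinates in $[1,2]$.
Its volume is $h^{k-1}$. On it $\Delta(x)\ge h^{k(k-1)/2}$, because the factors
with $q\le k$ are at least $h$ and the others are at least $1$. The corresponding
matrices $U\Lambda(x)U^*$ satisfy $g\le\varepsilon$. They also lie in a ball that
does not depend on $\varepsilon$, on which the density of $Y(t)$ is at least some
$c>0$. By \eqref{eq:weyl}, $\bP(t\in F_\varepsilon)\ge c\,h^m$.

Finally, regress each copy of $\xi(t)$ on the same copy of $\xi(s)$. This gives
$X(t)=\theta X(s)+\sigma G$, where $\theta\in\bR$ is deterministic, $G$ is
independent of $X(s)$, and
$\sigma^2=\Var[\xi(t)\mid\xi(s)]\ge c_4\rho(t-s)^2$ by (A2). Lemma~\ref{lem:gap}
with $B=A+\theta X(s)$ yields
\[
\bP\big(t\in F_\varepsilon\mid X(s)\big)\le C\varepsilon^m\rho(t-s)^{-m}.
\]
Integrating over the event $\{s\in F_\varepsilon\}$ and using \eqref{eq:one}
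gives \eqref{eq:two}.
\end{proof}

\section{The real and complex cases: proof of Theorem \ref{thm:main}}
\label{sec:proof}

One covering argument gives both the absence of collisions and the upper bound on
the dimension.

\begin{lemma}\label{lem:upper}
Let $1\le\ell\le N$. If $D_\ell<0$, then $\cC=\emptyset$ almost surely. If
$D_\ell\ge0$, then $\dimh\cC\le D_\ell$ almost surely.
\end{lemma}

\begin{proof}
Fix $\gamma>D_\ell$, and choose $\alpha\in(0,1)$ with
$\gamma>D_\ell+(1-\alpha)mH_\ell$. Let $\delta_n=2^{-n}$. Cut $I$ into at most
$C\delta_n^{-(D_\ell+mH_\ell)}$ rectangles whose $j$-th side is at most
$\delta_n^{H_\ell/H_j}$ for $j\le\ell$ and at most $\delta_n$ for $j>\ell$. Since
the $H_j$ are ordered, each rectangle has Euclidean diameter at most
$\sqrt N\delta_n$ and $\rho$-diameter at most $\delta_n^{H_\ell}$.

Put $\varepsilon_n=\delta_n^{\alpha H_\ell}$, and let $S_n$ count the rectangles
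whose center lies in $F_{\varepsilon_n}$. By \eqref{eq:one},
\[
\bE\sum_{n\ge1}\delta_n^\gamma S_n
\le C\sum_{n\ge1}\delta_n^{\gamma-D_\ell-(1-\alpha)mH_\ell}<\infty,
\]
so $\delta_n^\gamma S_n\to0$ almost surely. By Lemma~\ref{lem:holder}, used with
an exponent in $(\alpha,1)$, almost surely for all large $n$ the oscillation of
$g(Y(\cdot))$ on every rectangle is at most $\varepsilon_n$. For such $n$, the
$S_n$ counted rectangles cover $\cC$.

If $D_\ell<0$, take $\gamma=0$. Then $S_n=0$ for large $n$, so $\cC$ is empty. If
$D_\ell\ge0$, the covers show that $\dimh\cC\le\gamma$ almost surely, and we let
$\gamma\downarrow D_\ell$ along a sequence.
\end{proof}

The lower bound requires one integral, which we compare with a product of
one-dimensional integrals.

\begin{lemma}\label{lem:integral}
If $Q>m$, then $D_{\ell_0}>0$, and for $0\le\gamma<D_{\ell_0}$,
\[
J(\gamma):=\int_I\int_I\frac{ds\,dt}{\rho(t-s)^m\,\|t-s\|^\gamma}<\infty.
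\]
\end{lemma}

\begin{proof}
Let $w_j=1$ for $j<\ell_0$, let $w_j=0$ for $j>\ell_0$, and let
$w_{\ell_0}=H_{\ell_0}\big(m-\sum_{j<\ell_0}1/H_j\big)$. The definition of
$\ell_0$ gives $w_{\ell_0}\in[0,1)$, and
\[
\sum_{j=1}^N\frac{w_j}{H_j}=m,\qquad\sum_{j=1}^N(1-w_j)=D_{\ell_0}.
\]
In particular $D_{\ell_0}>0$. Write $\gamma=\kappa D_{\ell_0}$ with
$0\le\kappa<1$. The numbers $v_j=\kappa w_j+(1-\kappa)m/Q\ge0$ also satisfy
$\sum_jv_j/H_j=m$. Since $\rho(u)\ge|u_j|^{H_j}$ and $\|u\|\ge|u_j|$ for every
$j$,
\[
\rho(u)^m\|u\|^\gamma\ge\prod_{j=1}^N|u_j|^{v_j+\kappa(1-w_j)}
=\prod_{j=1}^N|u_j|^{\kappa+(1-\kappa)m/Q}.
\]
The last exponent is less than $1$, so the integral converges.
\end{proof}

We now use second moments to put a measure of finite energy on $\cC$. A single
kernel handles all exponents below $D_{\ell_0}$, so that the event we obtain does
not depend on the exponent.

\begin{lemma}\label{lem:lower}
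If $Q>m$, then with positive probability $\cC\ne\emptyset$ and
$\dimh\cC\ge D_{\ell_0}$.
\end{lemma}

\begin{proof}
Choose $\gamma_r\in(0,D_{\ell_0})$ increasing to $D_{\ell_0}$, and define the
lower semicontinuous kernel
\[
\varphi(u)=1+\sum_{r\ge1}\frac{\|u\|^{-\gamma_r}}{2^rJ(\gamma_r)}\in[1,\infty].
\]
By Lemma~\ref{lem:integral},
$\int_I\int_I\varphi(t-s)\rho(t-s)^{-m}\,ds\,dt=J(0)+1<\infty$. For $n\ge1$ put
\[
K_n=F_{1/n},\qquad\cE_n=\int_{K_n}\int_{K_n}\varphi(t-s)\,ds\,dt,\qquad
R_n=\frac{|K_n|^2}{\cE_n},
\]
with $R_n=0$ when $|K_n|=0$. Since $\varphi\ge1$, we have $0\le R_n\le1$.
Lemma~\ref{lem:points} and Fubini's theorem give $\bE|K_n|\ge c\,n^{-m}$ and
$\bE\,\cE_n\le Cn^{-2m}$. As $|K_n|=\sqrt{R_n\cE_n}$ almost surely, the
Cauchy--Schwarz inequality yields
\[
\bE R_n\ge\frac{(\bE|K_n|)^2}{\bE\,\cE_n}\ge c.
\]
By Fatou's lemma applied to $1-R_n$, we get $\bE[\limsup_nR_n]\ge c$. So the
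event $\{\limsup_nR_n>0\}$ has positive probability.

Fix an outcome in this event, and a subsequence along which $R_n$ stays above a
positive number. Along it, the normalized Lebesgue measures $\mu_n$ on $K_n$ have
bounded energies $\iint\varphi(t-s)\,\mu_n(ds)\mu_n(dt)=1/R_n$. Since $I$ is
compact, a further subsequence converges weakly to a probability measure $\mu$.
The sets $K_n$ are compact and decrease to $\cC$, so $\mu(K_n)=1$ for all $n$ and
hence $\mu(\cC)=1$. In particular $\cC\ne\emptyset$. By lower semicontinuity,
$\iint\varphi(t-s)\,\mu(ds)\mu(dt)<\infty$. Therefore
$\iint\|t-s\|^{-\gamma_r}\mu(ds)\mu(dt)<\infty$ for every $r$, and
Lemma~\ref{lem:frostman} gives $\dimh\cC\ge\sup_r\gamma_r=D_{\ell_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $Q<m$, then $D_N=H_N(Q-m)<0$, and (i) follows from Lemma~\ref{lem:upper}.

Suppose that $Q>m$. Lemma~\ref{lem:lower} gives (ii). By Lemma~\ref{lem:upper},
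no $D_\ell$ can then be negative, and $\dimh\cC\le\min_\ell D_\ell$ almost surely.
Combining this with Lemma~\ref{lem:lower}, with positive probability
\[
D_{\ell_0}\le\dimh\cC\le\min_{1\le\ell\le N}D_\ell\le D_{\ell_0}.
\]
This proves both equalities in (iii).
\end{proof}

\section{Appendix}

\subsection{Hausdorff dimension and energy}

The Hausdorff dimension $\dimh K$ of $K\subset\bR^N$ is the infimum of those
$\gamma>0$ for which $K$ has countable covers $\{B_i\}$ with
$\sum_i(\operatorname{diam}B_i)^\gamma$ arbitrarily small. We use the elementary
direction of Frostman's theorem; see \cite[Theorem 4.13]{Falconer}.

\begin{lemma}\label{lem:frostman}
Let $\gamma>0$. If a compact set $K\subset\bR^N$ carries a probability measure
$\mu$ with $\iint\|t-s\|^{-\gamma}\mu(ds)\mu(dt)<\infty$, then
$\dimh K\ge\gamma$.
\end{lemma}

\subsection{H\"older continuity}

The following consequence of (A1) is well known. We include the usual chaining
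proof.

\begin{lemma}\label{lem:holder}
For each $\alpha\in(0,1)$ there is an almost surely finite random variable $L$
such that $\|Y(t)-Y(s)\|\le L\rho(t-s)^\alpha$ for all $s,t\in I$.
\end{lemma}

\begin{proof}
It suffices to treat $\xi$. Take grids $\Gamma_n\subset I$ of at most $C2^{nQ}$
points such that each $t\in I$ is within $\rho$-distance $2^{-n}$ of some
$t^{(n)}\in\Gamma_n$. By (A1),
$\bP\big(|\xi(u)-\xi(v)|>n\rho(u-v)\big)\le2e^{-cn^2}$ for all $u,v\in I$. By the
Borel--Cantelli lemma, almost surely there is $n_0$ such that
$|\xi(u)-\xi(v)|\le n\rho(u-v)$ for all $n\ge n_0$ and
$u,v\in\Gamma_n\cup\Gamma_{n+1}$.

Suppose that $2^{-n-1}<\rho(t-s)\le2^{-n}$ with $n\ge n_0$. Compare $t^{(n)}$
with $s^{(n)}$, and telescope along $t^{(r)}\to t$ and $s^{(r)}\to s$. By
continuity,
\[
|\xi(t)-\xi(s)|\le3n2^{-n}+3\sum_{r\ge n}r2^{-r}\le C\rho(t-s)^\alpha.
\]
Pairs with $\rho(t-s)>2^{-n_0}$ are handled by the boundedness of $\xi$ on $I$.
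\end{proof}

\begin{thebibliography}{99}

\bibitem{APSSS} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis and S.~Sodin.
Matrix regularizing effects of Gaussian perturbations.
\emph{Commun. Contemp. Math.} 19 (2017). arXiv:1509.01799.

\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni.
\emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{BLX} H.~Bierm\'e, C.~Lacaux and Y.~Xiao.
Hitting probabilities and the Hausdorff dimension of the inverse images of
anisotropic Gaussian random fields.
\emph{Bull. Lond. Math. Soc.} 41 (2009), 253--273.

\bibitem{Dyson} F.~J.~Dyson.
A Brownian-motion model for the eigenvalues of a random matrix.
\emph{J. Math. Phys.} 3 (1962), 1191--1198.

\bibitem{Erdos} L.~Erd\H{o}s.
Universality for random matrices and log-gases. arXiv:1212.0839.

\bibitem{Falconer} K.~Falconer.
\emph{Fractal Geometry: Mathematical Foundations and Applications}, 3rd edition.
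Wiley, 2014.

\bibitem{JN} A.~Jaramillo and D.~Nualart.
Collision of eigenvalues for matrix-valued processes.
\emph{Random Matrices Theory Appl.} 9 (2020). arXiv:1802.05410.

\bibitem{Kahane} J.-P.~Kahane.
\emph{Some Random Series of Functions}, 2nd edition.
Cambridge University Press, 1985.

\bibitem{LSXY} C.~Y.~Lee, J.~Song, Y.~Xiao and W.~Yuan.
Hitting probabilities of Gaussian random fields and collision of eigenvalues of
random matrices. \emph{Trans. Amer. Math. Soc.} 376 (2023). arXiv:2202.03625.

\bibitem{vNW} J.~von Neumann and E.~Wigner.
\"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen.
\emph{Phys. Z.} 30 (1929), 467--470.

\bibitem{Nguyen} H.~H.~Nguyen.
Random matrices: overcrowding estimates for the spectrum.
\emph{J. Funct. Anal.} 275 (2018). arXiv:1709.06682.

\bibitem{NP} D.~Nualart and V.~P\'erez-Abreu.
On the eigenvalue process of a matrix fractional Brownian motion.
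\emph{Stochastic Process. Appl.} 124 (2014). arXiv:1401.6584.

\bibitem{SXY} J.~Song, Y.~Xiao and W.~Yuan.
On collision of multiple eigenvalues for matrix-valued Gaussian processes.
\emph{J. Math. Anal. Appl.} 502 (2021). arXiv:2006.15839.

\bibitem{Thoma} E.~Thoma.
Overcrowding and separation estimates for the Coulomb gas. arXiv:2210.05902.

\bibitem{Yuan} W.~Yuan.
Multiple collisions of eigenvalues and singular values of matrix Gaussian field.
arXiv:2407.09070.

\end{thebibliography}

\end{document}
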